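# On the Price of Cheap Prediction Updates in Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning-augmented Treaps of Chen, Cao, Stepin and Chen come with two guarantees. An item with predicted score $w_x$ has expected depth $O(\log(1/w_x))$, and revising a score from $w$ to $w'$ takes $O(|\log(w'/w)|)$ expected rotations. We determine how close to the ideal depth $\log_2(1/w_x)$ an online binary search tree can keep all $n$ items simultaneously while retaining the second guarantee. The answer is an additive $\Theta(\log^{1/3}n)$. The lower bound allows randomization, amortization, and rotations anywhere in the tree. The matching tree is history independent, and its depth bound always holds. With $O(C\,|\log(w'/w)|)$ rotations per update, the answer is $\Theta((\log n/C)^{1/3})$ for $1\le C\le\log n/(\log\log n)^3$. In contrast, if only the expected depth of each separate item matters, we reduce the additive term to $O(\log\log n)$. Throughout, the updates are fixed in advance and the cost is the number of rotations.

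## 1 Introduction

A learning-augmented search tree receives a score $w_x$ for each item, usually a predicted access frequency, and places items with high scores near the root. If the scores sum to at most one and never change, repeated bisection puts every item at depth at most $\log_2(1/w_x)+1$ (Mehlhorn, 1975). Predictions are revised over time, however, and a small revision should cause little restructuring.

Chen et al. (2025) study this setting using Treaps with priorities $-\lfloor\log\log(1/w_x)\rfloor+U(0,1)$. Their Theorem 2.4 gives expected depth $O(\log(1/w_x))$. Their Corollary 2.7 bounds the cost of a score change by $O(|\log(w'/w)|)$ rotations, and their general result on time-varying predictions rests on an update bound of this form. It says that doubling a score costs $O(1)$, whatever the size of the tree.

The depth bound has room for improvement. With equal scores, their tree is a random Treap, whose average depth is about $1.39\log_2 n$. This leads to three questions.

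> - Can the same update bound coexist with depth $\log_2(1/w_x)+O(1)$ for all items?
> - If not, what is the smallest additive loss, and how does it depend on the update budget?
> - Does it help to bound each depth only in expectation?

We answer the first question negatively, give tight bounds for the second over a wide range of budgets, and answer the third affirmatively.

### 1.1 Overview

All logarithms are binary. Define the *excess* of a tree as
$$\max_x\big(\mathsf{depth}(x)-\log(1/w_x)\big).$$
Call an online data structure *$C$-stable* if an update costs at most $C|\log(w'/w)|$ rotations, amortized and in expectation.

**A Cube-Root Lower Bound.** Theorem 3.1 shows that $O(1)$-stability forces expected excess $\Omega(\log^{1/3}n)$. The exponent arises as follows. A tree with excess $s$ can ignore score changes by factors below $2^s$, so we work with about $(\log n)/s$ well-separated scales. At each scale, an update that the tree cannot ignore pays for $O(Cs)$ rotations. These suffice only if the tree wastes an $\Omega(1/(Cs))$ fraction of its room at that scale. The waste adds up over the scales, which gives $s\gtrsim(\log n)/(Cs^2)$.

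**A Matching Treap.** Theorem 4.1 attains this bound. Like Chen et al., we sort items into tiers. For constant $C$, the tier of $x$ is of order $\log^{2/3}(1/w_x)$, in place of $\log\log(1/w_x)$. Within a tier, we replace independent priorities by a random packing that is almost perfect and recovers quickly from an insertion.

**Expected Depth.** The lower bound needs control of the height as well as of individual depths. Theorem 5.1 shows that this is necessary. Its tree sometimes pushes an item down and sometimes lifts it, and the two effects nearly cancel in expectation.

Our contributions are the following.

- For $n+1$ a power of two, every $C$-stable binary search tree (BST) with expected excess at most $s$, where $C,s\ge1$, satisfies $Cs(s+\log\log n)^2=\Omega(\log n)$ (Section 3).
- An $O(C)$-stable Treap always has excess $O((\log n/C)^{1/3}+\log\log n)$ (Section 4).
- An $O(1)$-stable Treap gives each item expected depth $\log(1/w_x)+O(\log\log(4/w_x))$ (Section 5).

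We do not bound the time needed to find the rotations. The lower bound does not cover arbitrary pointer changes or B-Trees.

### 1.2 Related Work

Lin et al. (2022) introduced Treaps with learned priorities. Zeynali et al. (2024) and Fu et al. (2025) developed learning-augmented skip lists. Earlier, biased search trees (Bent et al., 1985) and weighted Treaps (Seidel & Aragon, 1996) supported arbitrary weight changes. The depth guarantees in these works lose a constant factor.

The closest upper bound is by Golin et al. (2018), who keep every item within an additive constant of its ideal depth. Their weights are counters that change by one per operation, so doubling a large weight takes many operations. Our lower bound shows that their depth guarantee is impossible at $O(1)$ rotations per doubling.

The closest lower bound is by Fagerberg (1996), who later matched it (Fagerberg, 1999). Keeping an unweighted BST at height $\lceil\log(n+1)+\epsilon\rceil$ under insertions and deletions costs $\Theta(1/\epsilon)$ per update. The idea that nearly full trees are expensive to modify comes from this work. In that setting, constant update cost loses only an additive constant, and we know of no earlier superconstant bound on the excess. Iacono & Pareek (2026) study a different restriction, the cost of serving accesses while staying weight-balanced.

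Our packing combines the interval code of Gilbert & Moore (1959) with the shifted-grid coupling of Wilson (2000).

## 2 Stable Search Trees

A BST on the items $[n]$ has external leaves $0,\dots,n$, and item $x$ is the lowest common ancestor of leaves $x-1$ and $x$. The root has depth 1, and leaves have height 0. Item $x$ is *inside* an interval of leaves if the interval contains both $x-1$ and $x$. The *cluster* of an item is the set of leaves below it. A set $W$ of items cuts the leaves into $|W|+1$ intervals, called its *gaps*. We write $\mathrm{Ent}$ for entropy.

Scores satisfy $\boldsymbol w\in(0,1]^n$ and $\|\boldsymbol w\|_1\le1$ at all times. An update changes one score from $w$ to $w'$, and its *size* is $|\log(w'/w)|$.

**Definition 2.1 (Stability).** Consider an online, possibly randomized, data structure that maintains a BST by rotations. It is *$C$-stable* if, on every fixed update sequence, its expected number of rotations is at most $C$ times the total size of the updates, plus a finite term depending only on $n$ and the initial scores.

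We use two elementary properties of rotations. The second is the argument of Culik & Wood (1982), applied piecewise.

**Lemma 2.2.**

1. A rotation destroys exactly one cluster. For every $h$, it changes the set of items of height greater than $h$ in at most three elements.
2. If $k$ clusters of $T$ are not clusters of $T'$, then at most $2k$ rotations turn $T$ into $T'$.

*Proof.* A rotation replaces only the lower of the two clusters involved. It changes the height of the rotated subtree by at most one. The ancestors of that subtree have distinct heights, which move by at most one and in the same direction. So at most one ancestor crosses the threshold, in addition to the two rotated items.

For the second part, the common clusters cut both trees into corresponding pieces. A piece containing $j$ non-common clusters has $j+1$ items. In either tree, at most $j$ rotations turn it into a right path. ∎

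In a Treap, $y$ is an ancestor of a leaf exactly when its priority exceeds those of all items between $y$ and that leaf. This gives the following.

**Observation 2.3.** Changing the priority of $z$ changes the cluster of $y\ne z$ only if $y$ has higher priority than every item strictly between $y$ and $z$.

## 3 Lower Bound for Stable Search Trees

**Theorem 3.1 (Cube-Root Lower Bound).** There is a constant $c>0$ with the following property. Let $n=2^L-1$ with $L\ge2$, and let $C,s\ge1$. Suppose a $C$-stable data structure satisfies
$$\mathbb E[\mathsf{depth}(x)]\le\log(1/w_x)+s\ \text{ for all }x,\qquad \mathbb E[\mathsf{height}]\le L+s$$
after each update of every fixed sequence whose scores stay at least $2^{-L-1}$. Then
$$C\,s\,(s+\log L)^2\ge cL.$$

Both hypotheses hold if the expected excess is at most $s-1$. Thus $C=O(1)$ forces excess $\Omega(\log^{1/3}n)$, and constant excess forces $C=\Omega(\log n/(\log\log n)^2)$.

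**Proof Plan.** We embed the tree in a perfect binary tree and use entropy to measure the room wasted at each scale. Lemma 3.2 shows that a low tree wastes little at a typical scale. Lemma 3.3 shows that a region with little waste is rigid: a random item in it often stays deep unless many clusters are destroyed. We then raise the scores of random items at all scales, at equal rates.

### 3.1 Layouts and Waste

Give each leaf $u$ the position
$$\mathsf{pos}(u)=\sum_{v:\ u\text{ is in the right subtree of }v}2^{\mathsf{height}(v)-1}.$$
An integer interval is *aligned* if it has the form $[j2^i,(j+1)2^i)$. The cluster of $v$ consists of exactly the leaves positioned in some aligned interval of length $2^{\mathsf{height}(v)}$, with one subtree in each half. Conversely, if an aligned interval holds at least two leaves, they form the cluster of their lowest common ancestor.

Fix positive integers $g,K$ with $4gK\le L$. At *scale* $t\in[K]$, put $h=4g(t-1)$ and use the following terms.

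- A *zone* is an aligned interval of $2^{h+3g}$ leaves. There are $m_t=2^{L-h-3g}$ zones.
- A *cell* is an aligned interval of $2^{h+g}$ leaves.
- The *slot* of leaf $u$ is $p(u)=\lfloor\mathsf{pos}(u)/2^h\rfloor$.

Zones and cells do not depend on the tree. Leaves $x-1$ and $x$ have different slots exactly when item $x$ has height greater than $h$.

The *span* of an interval $Z$ of leaves is the interval of slots from its first leaf to its last. If the span has $\ell$ slots, define the *waste* of $Z$ as
$$\rho(T,Z)=\log\ell-\mathrm{Ent}(p(U)),\qquad U\text{ uniform in }Z.$$
This is the KL divergence of $p(U)$ from the uniform distribution on the span, so it is nonnegative.

**Lemma 3.2.** Let $T$ have height $L+\eta$. Choose a uniform scale and then a uniform zone $Z$ of that scale. For every $\beta>0$,
$$\Pr[\rho(T,Z)>\beta]\le2^{\eta-g}+\frac{\eta/K+2^{1-3g}}{\beta}.$$

*Proof.* Let $U$ be uniform among all leaves, and put $\Psi_i=\mathrm{Ent}(\lfloor\mathsf{pos}(U)/2^i\rfloor)+i-L$. Dropping one bit loses at most one bit of entropy. Hence $0=\Psi_0\le\Psi_1\le\dots\le\Psi_L\le\eta$.

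Fix a scale. Group the leaves into blocks by the value of $\lfloor\mathsf{pos}/2^{h+4g}\rfloor$. Call a nonempty intersection of a block and a zone a piece. Let $B$ and $Q$ be the block and the piece containing $U$, and let $\ell_Q$ be the length of the span of $Q$.

A block has at most $2^g+1$ pieces, and consecutive pieces share at most one slot. So their spans have total length at most $2^{4g}+2^g$. By Jensen's inequality,
$$\mathbb E[\log\ell_Q]+\mathrm{Ent}(Q\mid B)\le\log(2^{4g}+2^g)\le4g+2^{1-3g}.$$
Also,
$$\mathrm{Ent}(p(U)\mid Q)+\mathrm{Ent}(Q\mid B)\ge\mathrm{Ent}(p(U)\mid B)=4g-(\Psi_{h+4g}-\Psi_h).$$
Subtracting and averaging over the scales gives $\mathbb E[\rho(T,Q)]\le\eta/K+2^{1-3g}$.

There are at most $2^{\eta-g}m_t$ blocks, so $Q$ is a whole zone except with probability at most $2^{\eta-g}$. Markov's inequality completes the proof. ∎

### 3.2 Rigidity

**Lemma 3.3 (Rigidity).** Let $r$ be an integer with $12\le r\le10^{-4}2^g$, and let $Z$ be a zone with $\rho(T,Z)\le10^{-5}/r$. There is a set $Z^*\subseteq Z$ with $|Z^*|\ge0.4|Z|$, chosen from $T$ alone, with the following property. Suppose a tree $T'$ satisfies:

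1. $\rho(T',Z)\le10^{-5}/r$;
2. among the clusters of $T$ that lie in $Z$ and have more than $2^h$ leaves, fewer than $r/4$ are missing from $T'$;
3. at most $2^g$ items inside $Z$ have height greater than $h$ in exactly one of $T,T'$.

Then, for every $u\in Z^*$, each item inside the cell of $u$ has at least $g$ proper ancestors in $T'$ that are inside $Z$.

*Proof.* Let the span of $Z$ in $T$ have $\ell$ slots. A slot holds at most $2^h$ leaves, so $\ell\ge2^{3g}$. Let $i_1$ be the largest integer with $r2^{i_1}\le\ell/100$, and let $i_0=i_1-g$. Then
$$\ell<200\,r2^{i_1},\qquad 2^{i_0}\ge50\,\ell\,2^{-2g}\ge50\cdot2^g.\tag{1}$$

*Step 1: choosing $Z^*$.* Call a slot of the span *light* if it holds fewer than $|Z|/(2\ell)$ leaves of $Z$. In particular, empty slots are light. If slot $j$ holds a fraction $\pi_j$ of $Z$, then
$$\rho\ln2=\frac1\ell\sum_j\varphi(\ell\pi_j),\qquad\varphi(z)=z\ln z-z+1\ge0.$$
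Since $\varphi\ge0.15$ on $[0,1/2]$, at most a $5\rho$ fraction of the slots are light.

For a slot $q$ of the span, write $R_i=[q-r2^i,\,q+r2^i]$. Call $q$ *good* if:

- (a) $R_{i_1}$ lies strictly inside the span;
- (b) $R_i$ contains at most $2^i/32$ light slots for each $i_0\le i\le i_1$;
- (c) $q$ is in the middle half of its aligned interval of length $2^{i_0}$.

At least $0.49\ell$ slots satisfy (c), and at most $0.03\ell$ violate (a). A slot violating (b) lies in an interval whose length is at most $96r$ times its number of light slots. A minimal subcover by such intervals covers no slot more than twice. So at most $192r\cdot5\rho\ell<0.01\ell$ slots violate (b), and at least $0.45\ell$ slots are good.

Let $Z^*$ be the set of leaves in good slots. Pinsker's inequality gives $|Z^*|\ge0.4|Z|$.

Fix $u\in Z^*$ and $q=p(u)$. By (a), every leaf with a slot in $R_{i_1}$ belongs to $Z$. By (b) and (1), for $i_0\le i\le i_1$,
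$$\text{any }2^i/8\text{ consecutive slots of }R_i\text{ hold more leaves than a cell},\tag{2}$$
because they hold at least $\frac3{32}2^i\cdot\frac{|Z|}{2\ell}>2^{-2g}|Z|$ leaves.

*Step 2: displacements.* Let $p'$ be the slot map of $T'$, and let $d=p'-p$. For leaves $a\le b$ of $Z$, let $e(a,b)$ and $e'(a,b)$ count the empty slots between them in the two layouts. The difference $p(b)-p(a)$ equals $e(a,b)$ plus the number of items of height greater than $h$ between $a$ and $b$. The same holds in $T'$, so hypothesis 3 gives
$$-e(a,b)-2^g\le d(b)-d(a)\le e'(a,b)+2^g.\tag{3}$$
In $T'$, the zone occupies at most $\ell+2^g\le2\ell$ slots. By hypothesis 1, its span then has at most $3\ell$ slots. So each of the two spans has at most $15\cdot10^{-5}\ell/r\le0.03\cdot2^{i_1}$ empty slots. By (1) and (3),
$$d\text{ varies by at most }2^{i_1}/16\text{ over }Z.\tag{4}$$

*Step 3: surviving clusters fix the displacement.* Let $i_0\le i\le i_1$. An aligned slot interval $J$ of length $2^i$ is an *anchor* if $J$ and its two neighbors of the same length lie in $R_i$, and $p^{-1}(J)$ is a cluster of $T'$.

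Each side of $R_i\setminus R_{i-1}$ contains at least $r/2-3\ge r/4$ aligned intervals of length $2^i$ whose neighbors lie in $R_i$. By (2), their leaf sets are distinct clusters of $T$ with more than $2^h$ leaves. By hypothesis 2, each side therefore contains an anchor.

Suppose $|d-\sigma_0|\le2^i/8$ on $p^{-1}(R_i)$ for some $\sigma_0$. We claim that every anchor $J$ of length $2^i$ satisfies
$$p'(p^{-1}(J))\subseteq J+\sigma_J\quad\text{for a multiple }\sigma_J\text{ of }2^i\text{ with }|\sigma_J-\sigma_0|<2^i/2.\tag{5}$$
Write $J=[j,j+2^i)$, and let $a,b$ be the first and last leaves of $p^{-1}(J)$. This set is a cluster of $T'$ that occupies more than one slot. So it is exactly the set of leaves in some aligned slot interval $[j',j'')$ of $T'$, and
$$p'(a-1)<j'\le p'(a),\qquad p'(b)<j''\le p'(b+1).$$
By (b) and the bound on $d$, both $|j'-j-\sigma_0|$ and $|j''-j-2^i-\sigma_0|$ are at most $2^i/32+2^i/8$. Since $j''-j'$ is a power of two, it equals $2^i$. Taking $\sigma_J=j'-j$ proves (5).

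*Step 4: descending through the levels.* By (4), we may apply (5) at level $i_1$ with $\sigma_0=d(u)$. Fix an anchor $J$ at this level and set $\sigma=\sigma_J$, a multiple of $2^{i_1}$. We prove by downward induction that
$$|d-\sigma|\le2^i/8\ \text{ on }p^{-1}(R_i),\qquad i_0\le i\le i_1.\tag{6}$$
By (b) and (5), the first leaf of $J$ has $d\ge\sigma-2^{i_1}/32$, and its last leaf has $d\le\sigma+2^{i_1}/32$. Together with (4), this proves the base case.

Assume (6) for some $i>i_0$. Choose anchors $J_1,J_2$ of length $2^i$ to the left and right of $R_{i-1}$. By (5), their shifts are multiples of $2^i$ at distance less than $2^i/2$ from $\sigma$. So both shifts equal $\sigma$.

Let $a$ be the first leaf of $J_1$, and let $v\in p^{-1}(R_{i-1})$. Since $p'(a)\ge\min J_1+\sigma$, inequality (3) gives
$$d(v)\ge\sigma-(p(a)-\min J_1)-e(a,v)-2^g\ge\sigma-2^i/32-2^g\ge\sigma-2^i/16.$$
Here $p(a)-\min J_1$ and $e(a,v)$ count disjoint sets of empty slots in $R_i$. Symmetrically, the last leaf of $J_2$ gives $d(v)\le\sigma+2^i/16$. This proves (6) for $i-1$.

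*Step 5: counting ancestors.* Let $I_i$ be the aligned slot interval of length $2^i$ that contains $q$. By (2), all leaves in the cell of $u$ have slots within $2^{i_0}/8$ of $q$. By (c) and (6), $p'$ maps the whole cell into $I_{i_0}+\sigma$.

Let $i_0\le i<i_1$. Each half of $I_{i+1}$ lies in $R_i$, and by (b) it has a leaf in its own middle half. By (6), both halves of the aligned interval $I_{i+1}+\sigma$ hold leaves of $Z$ in $T'$. The item that separates these halves is inside $Z$, has height $h+i+1$, and has the whole cell in one subtree. The $g$ values of $i$ give the required ancestors. ∎

### 3.3 The Update Sequence

*Proof of Theorem 3.1.* Set $g=\lceil1000(s+\log L)\rceil$. If $C>L$ or $4g>L$, the conclusion is immediate. Otherwise, let
$$K=\lfloor L/(4g)\rfloor,\qquad r=\lceil3600\,Cg\rceil,\qquad\beta=10^{-5}/r.$$
Then $12\le r\le10^{-4}2^g$. It suffices to show that $s/K>10^{-3}\beta$, since this gives $L\le8gK=O(Csg^2)$. Suppose instead that $s/K\le10^{-3}\beta$.

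*The scores.* At scale $t$, call the middle item of each cell a *candidate*. The candidates are the odd multiples of $2^{h+g-1}$, so different scales have different candidates. Each zone has a token on one of its leaves, initially the first. The candidate of the cell containing the token is *raised*. We use the scores
$$\frac{2^{h+3g-L}}{4L}\ \text{ for raised candidates},\qquad\frac{2^{h+g-L}}{4L}\ \text{ for other candidates},$$
and $2^{-L-1}$ for all remaining items. Every score is at least $2^{-L-1}$, and the total is at most $1/2+K/(2L)\le1$.

In each round, every scale selects its next zone in cyclic order. It lowers that zone's raised candidate, moves the token to a fresh uniform leaf of the zone, and raises the new candidate. The two updates have total size $4g$. Run $2N$ rounds, where $N\ge2^L$ is large enough that the number $R$ of rotations satisfies $\mathbb E[R]\le9CgKN$.

*Two snapshots.* Choose a uniform scale $t$, a uniform zone $Z$ of that scale, and a uniform $j\in[N]$. Let $T$ and $T'$ be the trees after rounds $j$ and $j+m_t$. The token of $Z$ moves exactly once between them. Since the data structure is online, the new leaf $u$ is uniform in $Z$ and independent of $T$. We now check the hypotheses of Lemma 3.3.

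At each time we have $\eta\ge0$ and $\mathbb E[\eta]\le s$, so $\Pr[\eta>g/2]\le0.002$. By Lemma 3.2, at a uniform time in $[2N]$, the waste of a random zone exceeds $\beta$ with probability at most
$$0.002+2^{-g/2}+2s/(K\beta)\le0.005.$$
Given $t$, each of $j$ and $j+m_t$ is uniform on $N$ of these times. So each of $\rho(T,Z)>\beta$ and $\rho(T',Z)>\beta$ has probability at most $0.01$.

A cluster counted in hypothesis 2 has size in $(2^h,2^{h+3g}]$. It therefore belongs to at most one scale and one zone. A rotation lies between the snapshots for at most $m_t$ values of $j$, and there are $m_t$ zones. By Lemma 2.2, the expected count in hypothesis 2 is at most $\mathbb E[R]/(KN)\le9Cg$. So this hypothesis fails with probability at most $0.01$.

In the same way, the expected count in hypothesis 3 is at most $3\,\mathbb E[R]/N\le7L^2$. It exceeds $2^g$ with probability at most $0.01$.

*The contradiction.* Let $y$ be the raised candidate of $Z$ at the second snapshot. Let $A$ be the number of its proper ancestors in $T'$ that are inside $Z$. Lemma 3.3 gives
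$$\Pr[A\ge g]\ge0.99\cdot0.4-0.03>1/3.$$
On the other hand, $w_y=1/(4Lm_t)$, so given $t$ we have $\mathbb E[\mathsf{depth}(y)]\le\log m_t+\log L+2+s$. The highest items inside the $m_t$ zones are distinct, so their average depth is at least $\frac1{m_t}\log(m_t!)\ge\log m_t-2$. Since $A$ is at most the depth of $y$ minus the depth of the highest item inside $Z$,
$$\mathbb E[A]\le s+\log L+4<g/3.$$
This is a contradiction. ∎

**Remark.** Each update above splits into $2g$ doublings or halvings of the same total size. The theorem therefore holds even if these are the only updates allowed.

## 4 Stable Treaps with Optimal Excess

Write $\lambda_x=\min\{\log(1/w_x),\log n\}$. We call a Treap *history independent* if it is a function of the current scores and a random seed drawn once. The priority of an item may depend on the scores of other items.

**Theorem 4.1 (Matching Upper Bound).** For every $C\ge1$, there is a history-independent Treap in which, for every seed and every item $x$,
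$$\mathsf{depth}(x)\le\lambda_x+O\big((\lambda_x/C)^{1/3}+\log(\lambda_x+2)\big).$$
Any update chosen independently of the seed takes $O(C\,|\log(w'/w)|)$ expected rotations.

**Proof Plan.** Lemma 4.2 repeatedly halves a set with almost no waste, in such a way that an insertion seldom affects the later halvings. We use it once per tier. The items that survive a tier pass to the tier above, together with the items whose scores require it.

### 4.1 Stable Halving

**Lemma 4.2.** Let $\Delta\ge4$ be an integer, $2^{-\Delta}\le\epsilon\le1$, and $M\ge2^{4\Delta}$. There is a random map that assigns to each $\Lambda\subseteq[n]$ with $|\Lambda|\le M$ a chain $\Lambda=V_0\supseteq V_1\supseteq\dots\supseteq V_\Delta$ such that:

1. each gap of $V_{k+1}$ has at most one item of $V_k$ inside it;
2. $|V_\Delta|\le(1+2\epsilon)M2^{-\Delta}+1$;
3. for fixed $\Lambda,\Lambda'$, we have $\mathbb E\,|V_k(\Lambda)\triangle V_k(\Lambda')|\le60\,\epsilon^{-1}(3/4)^k\,|\Lambda\triangle\Lambda'|$.

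*Proof.* Independently for each item $x$, draw $i_x\in\{0,\dots,\Delta\}$ with $\Pr[i_x\ge i]=\epsilon3^{-i}$ for $1\le i\le\Delta$. Then $\mathbb E[2^{i_x}]\le1+\epsilon$. Also draw independent uniform residues $\xi_0,\xi_1,\dots,\xi_n$ modulo $2^\Delta$.

Start a counter at $\xi_0$ and scan $\Lambda$ in increasing order. Item $x$ advances the counter from $P$ to the least $P^+>P$ with $P^+\equiv\xi_x\pmod{2^{i_x}}$. Put $x$ in $V_k$ if $(P,P^+]$ contains a multiple of $2^k$. There is one exception. If $\sum_{x\in\Lambda}(2^{i_x}-1)>2\epsilon M$, call $\Lambda$ *overfull* and run the scan with all $i_x=0$.

Consecutive items of $V_k$ cover consecutive multiples of $2^k$, one of which is a multiple of $2^{k+1}$. This proves part 1. The counter advances by at most $(1+2\epsilon)M$ in total, which proves part 2.

For part 3, by passing through $\Lambda\cap\Lambda'$, it suffices to treat $\Lambda'=\Lambda\cup\{x\}$. By a Chernoff bound, either set is overfull with probability at most $\exp(-\epsilon M2^{-\Delta}/3)\le\exp(-\sqrt M/3)\le M^{-2}$. This event contributes at most $1/M\le(3/4)^k$. We may therefore analyze the scan without the exception.

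Let $y_1<y_2<\cdots$ be the items of $\Lambda$ after $x$. Just before $y_j$, let $\delta_j$ be the counter for $\Lambda'$ minus the counter for $\Lambda$. Let $\gamma_j=\max\{0,i_{y_1},\dots,i_{y_{j-1}}\}$.

Each step is monotone, so $\delta_j\ge0$. A step at $y$ makes the difference divisible by $2^{i_y}$, and leaves it unchanged if it already was. So $2^{\gamma_j}$ divides $\delta_j$. Given $i_y$ and the past, each counter advances by a uniform element of $\{1,\dots,2^{i_y}\}$. Hence $\mathbb E[\delta_j\mid\gamma_j]=\mathbb E[\delta_1]\le2$, and
$$\Pr[\delta_j\ne0\mid\gamma_j]\le2^{1-\gamma_j}.$$

Adding a common residue to all the $\xi$'s shifts both counters and preserves all their advances. So, given all $i_y$ and all advances in both scans, the starting value is uniform modulo $2^\Delta$. Under this conditioning, each scan puts $y$ in $V_k$ with probability at most $2^{i_y-k}$.

The scans can disagree about $y_j\in V_k$ only if $\gamma_j<k$ and $\delta_j\ne0$. These events are independent of $i_{y_j}$. So the scans disagree with probability at most
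$$4\cdot2^{-k}\sum_{\gamma<k}2^{1-\gamma}\Pr[\gamma_j=\gamma].$$
For $\gamma<k$, we have $\sum_j\Pr[\gamma_j=\gamma]\le\sum_j(1-\epsilon3^{-\gamma-1})^{j-1}\le3^{\gamma+1}/\epsilon$. The expected number of disagreements is thus at most $48\,\epsilon^{-1}(3/4)^k$. The item $x$ itself contributes at most $2^{1-k}$. ∎

### 4.2 Tiers

For use in Section 5, we allow $C=\infty$ in this subsection. For $t\ge1$, define
$$\epsilon_t=\max\Big\{\frac1t,\frac1{\sqrt{Ct}}\Big\},\qquad\Delta_t=8\Big\lceil5\log(t+1)+\sqrt{t/C}\Big\rceil,\qquad M_t=\frac{2^{\Delta_t}M_{t-1}}{1+4\epsilon_t},$$
and let $D_t=\Delta_1+\dots+\Delta_t$. Both $\Delta_1$ and the differences $\Delta_{t+1}-\Delta_t$ are bounded uniformly in $C$. So a large absolute constant $M_0\ge5$ ensures $M_t\ge2^{4\Delta_t}$ for all $t\ge1$.

For $t\ge0$, let $b_t=\log(\epsilon_{t+1}M_t/5)$. Then $b_0\ge0$ and $b_t-b_{t-1}\ge\Delta_t-4\ge\Delta_t/2$. Let $t^*$ be the least $t\ge1$ with $M_t\ge n$.

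Draw one $\theta\sim U(0,1)$. The *tier* $\tau_x$ is the least $t\ge1$ with
$$\log(1/w_x)\le b_{t-1}+\theta(b_t-b_{t-1}),$$
capped at $t^*$. Let $G_t=\{x:\tau_x\le t\}$, which is empty for $t\le0$. Since $\|\boldsymbol w\|_1\le1$, we have $|G_t|\le2^{b_t}$ for $0\le t<t^*$.

With fixed boundaries, arbitrarily small updates could move an item between tiers. The offset $\theta$ makes this unlikely. An update that moves $\log(1/w_x)$ across an interval $I$ crosses the boundary between tiers $t$ and $t+1$ with probability at most
$$2\,|I\cap[b_{t-1},b_t]|\,/\,\Delta_t.\tag{7}$$

**Lemma 4.3.** $D_{\tau_x+1}\le\lambda_x+O\big((\lambda_x/C)^{1/3}+\log(\lambda_x+2)\big)$.

*Proof.* We may assume $t=\tau_x\ge2$. Then $\log(1/w_x)>b_{t-2}$ and $n>M_{t-1}$, so $\lambda_x\ge b_{t-2}$. By the definitions,
$$D_{t+1}-b_{t-2}\le O\Big(\Delta_t+\sum_{u\le t}\epsilon_u\Big)=O\big(\log t+\sqrt{t/C}\big).$$
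Also $\lambda_x\ge b_{t-2}\ge D_{t-2}/2$. So both $t$ and $t^{3/2}/\sqrt C$ are $O(\lambda_x+1)$, and the claim follows. ∎

Give each tier an independent map from Lemma 4.2, with parameters $(\Delta_t,\epsilon_t,M_t)$. Given sets $F_t\subseteq G_t$ chosen independently of these maps, define
$$\Lambda_{t^*}=[n],\qquad V_{t,k}=V_k(\Lambda_t),\qquad\Lambda_{t-1}=F_{t-1}\cup V_{t,\Delta_t}.$$

**Lemma 4.4.** We always have $|\Lambda_t|\le M_t$. Adding one item to a single set $F_t$ leaves $V_{u,k}$ unchanged for $u>t$. In expectation, it makes $O(1/\epsilon_t)$ changes in total to $\Lambda_0$ and the sets $V_{u,k}$ with $u\le t$.

*Proof.* We have $1\le2^{b_{t-1}}\le\epsilon_tM_t2^{-\Delta_t}$. So part 2 of Lemma 4.2 gives, by downward induction,
$$|\Lambda_{t-1}|\le(1+4\epsilon_t)M_t2^{-\Delta_t}=M_{t-1}.$$
The insertion changes $\Lambda_t$ in at most one element. Since $60\,\epsilon_u^{-1}(3/4)^{\Delta_u}\le1/2$, part 3 shows that $\Lambda_u$ changes in at most $2^{u-t}$ elements in expectation. Applying part 3 again and summing over $k$ and $u$ gives $O(\sum_{u\le t}2^{u-t}/\epsilon_u)=O(1/\epsilon_t)$. ∎

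*Proof of Theorem 4.1.* Take $F_t=G_t$. List $\Lambda_0$, followed by the sets
$$G_{t-1}\cup V_{t,k},\qquad t=1,\dots,t^*,\quad k=\Delta_t-1,\dots,0.$$
This is an increasing chain, in which tier $t$ leads from $\Lambda_{t-1}$ to $\Lambda_t$. Items that appear earlier get higher priority, and ties are broken by key.

By part 1 of Lemma 4.2, each step after $\Lambda_0$ adds at most one item to any root-to-leaf path. Since $x\in\Lambda_{\tau_x}$, its depth is at most $M_0+D_{\tau_x}$. Lemma 4.3 gives the depth bound.

For updates, fix $\theta$ and move $x$ across one tier boundary at a time. A move between tiers $t$ and $t+1$ changes only $G_t$ among the sets $G_u$. By Lemma 4.4, the chain changes in $O(\Delta_{t+1}+1/\epsilon_t)=O(C\Delta_t)$ elements in expectation.

The cluster of each item outside $\Lambda_0$ is a gap of a set in the chain. Conversely, every such gap with at least two leaves is a cluster. Since $|\Lambda_0|=O(1)$, each changed element destroys $O(1)$ clusters. By Lemma 2.2, the move takes $O(C\Delta_t)$ expected rotations. Multiplying by (7) and summing over $t$ gives $O(C|I|)$. ∎

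**Corollary 4.5 (Tight Trade-off).** There is a constant $C_0$ such that the following holds when $n+1$ is a large power of two and $C_0\le C\le\log n/(\log\log n)^3$. The smallest bound on the expected excess that a $C$-stable BST can guarantee is
$$\Theta\big((\log n/C)^{1/3}\big).$$

*Proof.* Put $s_0=(\log n/C)^{1/3}\ge\log\log n$. Theorem 4.1 with parameter $C/C_0$ gives excess $O(s_0)$. If Theorem 3.1 applies with $s\le s_0$, it gives $s\,s_0^2=\Omega(s_0^3)$. ∎

## 5 Stable Treaps with Small Expected Depth

We now show that the hypothesis on the height cannot be removed from Theorem 3.1.

**Theorem 5.1 (Expected Depth).** There is a history-independent Treap in which every item satisfies
$$\mathbb E[\mathsf{depth}(x)]\le\lambda_x+O(\log(\lambda_x+2)).$$
Any update chosen independently of the seed takes $O(|\log(w'/w)|)$ expected rotations.

**Proof Plan.** Narrow tiers make the packing expensive to update, so we force only a sparse sample of the high-scoring items into it. The other high-scoring items go into a random Treap at the bottom of the tier. This lengthens some paths, and we compensate by shortening those paths at random higher in the tier.

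**Construction.** Use Section 4.2 with $C=\infty$, so that $\epsilon_t=1/t$ and $\Delta_t=8\lceil5\log(t+1)\rceil$. For each item and each $t\ge1$, the seed contains an independent coin with success probability $t^{-3}$. Let $F_t$ consist of the items of $G_t$ whose coin for $t$ succeeds.

In tier $t$, let $S_{t,j}=F_{t-1}\cup V_{t,8j}$ for $0\le j\le\Delta_t/8$. Call its gaps *$j$-blocks*. The *children* of a $j$-block are the $(j-1)$-blocks it contains. The *load* $\mu(A)$ of a $j$-block $A$ is $2^{-j}$ times the number of items of $G_{t-1}$ inside $A$.

The seed also contains independent rate-one exponential variables $E_0,\dots,E_n$. For $j\ge1$ and a $j$-block $A$, consider the items of $G_{t-1}$ inside the children of $A$, if there are any. Let $y$ minimize $E_y$ among them. If $2^{j-1}E_y<E_0$, call the child containing $y$ *favored*. If the children have total load $\nu$, then a child $B$ is favored with probability $\mu(B)/(1+\nu)$. Note that $\nu\le2\mu(A)$.

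We place the items in decreasing order of priority, skipping those already placed and breaking ties by key. First place $\Lambda_0$. Then, for $t=1,\dots,t^*$:

1. For $j=\Delta_t/8,\dots,1$, place *slab* $j$. It starts with the items that bound the favored children of the $j$-blocks. It continues with $V_{t,8j-1},\dots,V_{t,8j-8}$, in this order.
2. Place the *overlay*. It consists of the remaining items of $G_{t-1}$, ordered by independent uniform priorities from the seed.

By induction, the set placed before slab $j$ is $G_{t-2}\cup S_{t,j}$, and the set placed before the overlay is $G_{t-2}\cup S_{t,0}$.

**Lemma 5.2.** Given $\theta$, every leaf has at most $\Delta_t+8/t^2$ ancestors placed in tier $t$, in expectation.

*Proof.* Condition first on the coins and the halving maps. Let $A_j$ be the $j$-block of the leaf, and let $\mu_j=\mu(A_j)$. The ancestors from the overlay are inside $A_0$. Their expected number is at most twice the $\mu_0$-th harmonic number, which is at most $4\ln(1+\mu_0)$.

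Slab $j$ contributes at most 8 ancestors if no child of $A_j$ is favored. It contributes at most 2 if $A_{j-1}$ is favored, and at most 10 otherwise. Let $\nu$ be the total load of the children of $A_j$. The expected contribution is at most $8+(2\nu-8\mu_{j-1})/(1+\nu)$. Using $\ln z\le z-1$, we also have
$$4\ln\frac{1+\mu_{j-1}}{1+\mu_j}\le4\ln\frac{1+\mu_{j-1}}{1+\nu/2}\le\frac{4\mu_{j-1}-2\nu}{1+\nu/2}\le\frac{8\mu_{j-1}-2\nu}{1+\nu}.$$
So slab $j$ contributes at most $8+4\ln(1+\mu_j)-4\ln(1+\mu_{j-1})$. The sum over the overlay and the slabs telescopes to at most $\Delta_t+4\mu_{\Delta_t/8}$.

The top block lies in the leaf's gap of $F_{t-1}$. In expectation, at most $2t^3$ items of $G_{t-1}$ are inside this gap. Hence $\mathbb E[\mu_{\Delta_t/8}]\le2t^3\,2^{-\Delta_t/8}\le2/t^2$. ∎

**Lemma 5.3.** Given $\theta$, moving an item $x$ between tiers $t$ and $t+1$ destroys $O(\Delta_t)$ clusters in expectation.

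*Proof.* Call each slab and each overlay a *layer*. The *status* of an item for a layer records whether it is placed before, in, or after that layer. For a slab, it also records which of the nine steps places the item. The statuses, together with the uniform priorities, determine the clusters of the layer's items.

For a slab, each gap of the previously placed set has fewer than 256 items of the slab inside it. So each status change destroys $O(1)$ clusters of the slab. A one-element change in any set defining the slab affects the favored child of $O(1)$ blocks, and hence causes $O(1)$ status changes.

For an overlay, the statuses are independent of the uniform priorities, and we change them one at a time. By Observation 2.3, a change at $z$ destroys $O(\log(m+2))$ clusters in expectation, where $m$ counts the overlay items not separated from $z$ by a previously placed item. In tier $u$, we always have $m\le2^{b_{u-1}}$.

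Among the sets $G_u$, the move changes only $G_t$. Suppose first that the coin of $x$ for $t$ fails. Then all sets $F_u$ and $V_{u,k}$ are unchanged, and only tiers $t+1$ and $t+2$ are affected. Their slabs lose $O(\Delta_t)$ clusters in total. In their overlays, only $x$ changes status, and the sampling gives $\mathbb E[m]=O(t^3)$. By Jensen's inequality, the overlays lose $O(\log(t+1))$ clusters in expectation.

If the coin succeeds, then $F_t$ changes too. By Lemma 4.4, there are $O(t)$ further changes in expectation, all in $\Lambda_0$ and the tiers up to $t$. Each change costs $O(b_{t+1})=O(t\log(t+1))$ clusters, for a total of $O(t^2\log(t+1))$. This case has probability $t^{-3}$, so it contributes $O(1)$. ∎

*Proof of Theorem 5.1.* Item $x$ is placed by the end of tier $\min\{\tau_x+1,t^*\}$. It and all its ancestors are ancestors of leaf $x$. By Lemma 5.2,
$$\mathbb E[\mathsf{depth}(x)\mid\theta]\le M_0+D_{\tau_x+1}+\sum_{t\ge1}8/t^2,$$
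and Lemma 4.3 gives the depth bound. The update bound follows from Lemma 5.3, Lemma 2.2 and (7). ∎

**Remark.** Suppose the scores form a predicted distribution $\boldsymbol q$, and the accesses follow $\boldsymbol p$. Let $H=\mathrm{Ent}(\boldsymbol p)+D_{\mathrm{KL}}(\boldsymbol p,\boldsymbol q)$. By Jensen's inequality, Theorem 5.1 gives expected access depth at most $H+O(\log(H+2))$. So the $O(H)$ robustness bound of Chen et al. holds with leading constant one, at the same asymptotic number of rotations per update. We do not know whether the additive term in Theorem 5.1 can be made constant.
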